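# A Short Proof of the Ellipsoid Bound for Inverse Reinforcement Learning in Contextual MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an agent that learns a context-dependent reward from an expert who intervenes only when the agent errs. For $d$-dimensional contexts and $k$ features, Belogolovsky, Korsunsky, Mannor, Tessler and Zahavy showed that an ellipsoid algorithm is $\epsilon$-optimal in all but $\mathcal O\big(d^2k^2\log\frac{dk}{(1-\gamma)\epsilon}\big)$ rounds. Their proof imports a volume reduction lemma and then measures a region that survives every cut. We prove the theorem for the same algorithm, with a smaller constant, directly from the update formula. The inverse of the algorithm's matrix is a running average, so its trace stays bounded, while its determinant grows at every mistake. The same lemma covers learning from sampled trajectories of near-optimal experts, where we also correct a logarithmic factor in the published statement.

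## 1 Introduction

In many decision problems it is easier to correct a bad decision than to write down a reward. A physician, for example, can reject a treatment plan and demonstrate a better one without stating an objective. That objective may also vary with fixed attributes of the patient, which form the *context*. Each correction costs expert time, so we want to know how many corrections a learner needs.

Belogolovsky et al. (2019) model this situation as **Contextual Inverse Reinforcement Learning (COIRL)**. Their rates for descent methods are instances of general convex optimization theorems. The main learning theorem that they prove themselves is their Theorem 3.3, which bounds the mistakes of an ellipsoid algorithm on any sequence of contexts. Their Theorem 3.4 extends it to finite demonstrations. Our aim is to simplify the analysis while leaving the algorithm as it is.

Section 2 fixes the model and recalls the known proof. Section 3.1 gives the new proof in full and states its extension to trajectories. Section 3.2 compares it with other analyses of the ellipsoid method and credits the ideas that it shares with them.

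We make two contributions. The first is a proof of the mistake bound by one induction on two scalar inequalities, followed by a determinant estimate. It follows a single point, the true reward mapping, and uses no surviving region, volume or change of coordinates. The second is a short derivation of the bound for trajectories, with an example showing that the order stated for it in the source paper needs a correction.

## 2 Preliminaries

**Contextual MDPs:** Fix finite state and action spaces, an initial distribution, a discount factor $\gamma\in[0,1)$ and state features $\phi(s)\in[0,1]^k$. A context $c$ in the probability simplex of $\mathbb R^d$ determines a transition kernel, which the agent knows, and a reward $c^TW^*\phi(s)$. The matrix $W^*\in[-1,1]^{d\times k}$ is unknown. Policies are deterministic, and an optimal policy is one that is optimal from every state.

Throughout, logarithms are natural and
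$$D=dk,\qquad B=\frac{k}{1-\gamma}.$$
We identify $d\times k$ matrices with vectors in $\mathbb R^D$, and write $c\odot\mu$ for the vector corresponding to $c\mu^T$. A policy $\pi$ has feature expectations $\mu_c^\pi=\mathbb E\sum_{j\ge0}\gamma^j\phi(s_j)$ and value $V_c^\pi=W^*\cdot(c\odot\mu_c^\pi)$. A star in place of $\pi$ refers to the expert's optimal policy.

Any $\mu,\mu'\in[0,\frac1{1-\gamma}]^k$ satisfy
$$\|c\odot(\mu-\mu')\|_2\le\|c\odot(\mu-\mu')\|_1=\|\mu-\mu'\|_1\le B. \tag{1}$$
Two values therefore differ by at most $B$, and we assume $0<\epsilon<B$.

**Cuts:** The algorithm stores a center $w\in\mathbb R^D$ and a positive definite matrix $Q$, starting from $w=0$ and $Q=DI$. A *cut along* $g\neq0$ replaces them by
$$w^+=w+\frac{Qu}{D+1},\qquad Q^+=\frac{D^2}{D^2-1}\Big(Q-\frac{2}{D+1}Quu^TQ\Big),\qquad\text{where } u=\frac{g}{\sqrt{g^TQg}}. \tag{2}$$
This is the routine called MVEE (minimum volume enclosing ellipsoid) in the source paper. We use only the formula, and none of its geometric properties. The formula requires $D\ge2$, which we assume. Remark 3.3 treats $D=1$.

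### 2.1 Inverse Reinforcement Learning and the volume argument

Inverse reinforcement learning seeks a reward under which observed behavior is optimal (Ng and Russell, 2000). Amin et al. (2017) introduced the version in which the expert corrects mistakes, and analyzed the ellipsoid method for it. Belogolovsky et al. (2019) adapt that analysis to contexts. It has four steps.

1. Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2(D+1))}$. This lemma is quoted from Boyd and Barratt (1991). Its usual proof changes coordinates, checks that the new ellipsoid contains half of the old one, and estimates the ratio of their volumes.
2. By Hölder's inequality, no cut removes a point of a small $\ell_\infty$ ball around $W^*$.
3. That ball may leave $[-1,1]^D$, so it is replaced by a smaller one inside this cube.
4. The initial set and the surviving set are compared with Euclidean balls.

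The resulting bound on the number of mistakes is
$$D(D+1)\log\frac{16DB^2}{\epsilon^2}. \tag{3}$$

## 3 Methods

We first bound the length of any sequence of cuts that all point toward one vector with a margin. Both COIRL guarantees follow by choosing that vector and that margin. We then discuss related approaches.

### 3.1 Ellipsoid algorithms for COIRL

**Lemma 3.1.** *Let $\theta\in[-1,1]^D$ and $0<\rho\le1$. Suppose that each of the first $M$ cuts satisfies*
$$g\cdot(\theta-w)\ge\rho\|g\|_2, \tag{4}$$
*where $w$ is the center just before that cut. Then $M\le D(D+1)\log\dfrac{2(D+1)}{\rho^2}$.*

**Proof.** Put $A=Q^{-1}$, $r=\theta-w$, $\lambda=1/D^2$ and $\kappa=2(D+1)$. Since $u^TQu=1$, multiplying out shows that the bracket in (2) has inverse $A+\frac2{D-1}uu^T$. Hence
$$A^+=(1-\lambda)\Big(A+\frac{2}{D-1}uu^T\Big)=(1-\lambda)A+\lambda\kappa\,uu^T. \tag{5}$$
So $A$ is a running average, and it remains positive definite.

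We show by induction that
$$r^TAr\le1\qquad\text{and}\qquad\operatorname{tr}A\le\kappa/\rho^2. \tag{6}$$
Both hold at the start, when $r=\theta$ and $A=I/D$. Suppose that they hold before a cut, and let $x=u\cdot r$. By (4) and the Cauchy–Schwarz inequality,
$$0<\rho\|u\|_2\le x\le\sqrt{(u^TQu)(r^TAr)}\le1.$$
With $h=\frac1{D+1}$ we have $r^+=r-hQu$, $(1-\lambda)h=\lambda(D-1)$ and $\kappa h=2$. Thus (5) gives
$$\begin{aligned}
(r^+)^TA^+r^+&=(1-\lambda)\big(r^TAr-2hx+h^2\big)+\lambda\kappa(x-h)^2\\
&=(1-\lambda)\,r^TAr+\lambda\big(1-\kappa x(1-x)\big)\le1,\\
\operatorname{tr}A^+&=(1-\lambda)\operatorname{tr}A+\lambda\kappa\|u\|_2^2\le\kappa/\rho^2,
\end{aligned}$$
which completes the induction.

Next, $\det(A+t\,uu^T)=(1+t\,u^TQu)\det A=(1+t)\det A$. By (5) and Bernoulli's inequality,
$$\frac{\det A^+}{\det A}=\Big(1-\frac1{D^2}\Big)^D\,\frac{D+1}{D-1}\ge\Big(1-\frac1D\Big)\frac{D+1}{D-1}=1+\frac1D\ge e^{1/(D+1)}.$$
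Initially $\det A=D^{-D}$. After $M$ cuts, the AM–GM inequality for the eigenvalues of $A$ gives
$$e^{M/(D(D+1))}\le D(\det A)^{1/D}\le\operatorname{tr}A, \tag{7}$$
and the right side is at most $\kappa/\rho^2$. $\blacksquare$

We apply the lemma to the ellipsoid algorithm of Belogolovsky et al.

> **Algorithm 1: learning from feature expectations**
>
> Set $w=0$ and $Q=DI$. In each round $t=1,2,\dots$:
>
> 1. Receive $c_t$ and play a policy $\pi_t$ maximizing $w\cdot(c_t\odot\mu_{c_t}^{\pi})$.
> 2. If $V^*_{c_t}-V^{\pi_t}_{c_t}>\epsilon$, receive $\mu^*_{c_t}$ and cut along $g=c_t\odot(\mu^*_{c_t}-\mu^{\pi_t}_{c_t})$.

**Theorem 3.1** (Theorem 3.3 of Belogolovsky et al.)**.** *For every $W^*\in[-1,1]^{d\times k}$ and every sequence of contexts, possibly chosen by an adaptive adversary, Algorithm 1 fails to be $\epsilon$-optimal in at most*
$$D(D+1)\log\frac{2(D+1)B^2}{\epsilon^2}=\mathcal O\Big(d^2k^2\log\frac{dk}{(1-\gamma)\epsilon}\Big)$$
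*rounds.*

**Proof.** Each such round makes one cut. Its direction satisfies $W^*\cdot g>\epsilon$ because the agent erred, $w\cdot g\le0$ because $\pi_t$ is optimal for $w$, and $\|g\|_2\le B$ by (1). Apply Lemma 3.1 with $\theta=W^*$ and $\rho=\epsilon/B$. $\blacksquare$

This bound is smaller than (3) for all values of the parameters.

*Remark 3.1.* One optional step removes $d$ from the logarithm. Let $\eta=\epsilon/(2B)$, and for $\sigma\in\{-1,1\}^D$ let $\theta_\sigma=(1-\eta)W^*+\eta\sigma\in[-1,1]^D$. (Shrinking the domain toward the target is a standard device; see Bubeck, 2015, Chapter 2.) By (1), every cut satisfies $g\cdot(\theta_\sigma-w)>\epsilon-2\eta B=0$. The first inequality in (6) used (4) only through $x\ge0$, so it holds for every $\theta_\sigma$. Averaging it over $\sigma$ gives $\eta^2\operatorname{tr}A\le1$. By (7), there are at most $2dk(dk+1)\log\frac{2k}{(1-\gamma)\epsilon}$ mistakes.

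**Trajectories and near-optimal experts:** In the more practical protocol, the expert of round $t$ uses its own mapping $W_t^*\in[-1,1]^D$, with $\|W^*_t-W^*\|_\infty\le\epsilon/(8B)$. Let $V^*$ and $q^*$ be the optimal value and action-value functions for this mapping in context $c_t$. The round is a *mistake* if the agent plays an action $a$ at a state $s$ with $q^*(s,a)+\epsilon<V^*(s)$. The expert then samples a trajectory $s_0=s,s_1,\dots,s_H$ from its optimal policy.

> **Algorithm 2: learning from batches of trajectories**
>
> Set $w=0$ and $Q=DI$. In each round $t=1,2,\dots$:
>
> 1. While some coordinate has $|w_j|>1$, cut along $-\operatorname{sign}(w_j)$ times the $j$-th unit vector.
> 2. Receive $c_t$ and play a policy $\pi_t$ that is optimal for the mapping $w$.
> 3. After a mistake at $s$, store $\hat z-z$. Here $\hat z=c_t\odot\sum_{j=0}^H\gamma^j\phi(s_j)$ and $z=c_t\odot\mu^{\pi_t}_{c_t}(s)$, with feature expectations started at $s$.
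> 4. Once $n$ vectors are stored, cut along their average (if it is nonzero) and discard them.

Step 1 is absent from the pseudocode of Belogolovsky et al. They add it at the start of their proof, and we follow that convention. We also keep their parameters, which in our notation are
$$H=\Big\lceil\frac{\log(8B/\epsilon)}{1-\gamma}\Big\rceil,\qquad n=\Big\lceil\frac{512B^2}{\epsilon^2}\log\frac{2N}{\delta}\Big\rceil,\qquad\text{where } N=2D(D+1)\log\frac{16B\sqrt D}{\epsilon}.$$

**Theorem 3.2.** *Let $0<\delta<1$ and $L=\log\frac{dk}{(1-\gamma)\epsilon}$. With probability at least $1-\delta$, the number of mistakes of Algorithm 2 is at most*
$$nN=\mathcal O\Big(\frac{d^2k^4}{(1-\gamma)^2\epsilon^2}\,L\,\log\frac{dkL}{\delta}\Big).$$

The proof is in Appendix A.1. It applies Lemma 3.1 with $\theta=W^*/2$, a point for which the cuts of step 1 and of step 4 both have a margin.

*Remark 3.2.* The product $nN$ is the bound that Belogolovsky et al. obtain in the proof of their Theorem 3.4. Their statement abbreviates it to $\mathcal O\big(\frac{d^2k^4}{(1-\gamma)^2\epsilon^2}\log\frac{dkL}{(1-\gamma)\delta\epsilon}\big)$, which turns a product of logarithms into a sum. We do not prove that smaller order: Appendix A.2 shows that it is false for this algorithm.

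*Remark 3.3.* If $D=1$, a cut bisects an interval. Under (4) we have $|\theta-w|\le2^{-j}$ after $j$ cuts, so $M\le1+\log_2(1/\rho)$. Both theorems follow with this estimate in place of Lemma 3.1.

### 3.2 Existing approaches

#### 3.2.1 Other analyses of the ellipsoid method

The first inequality in (6) and the determinant ratio are the classical algebra behind step 1 of Section 2.1, written in the original coordinates. The saving is in steps 2–4. They are replaced by taking the trace of (5) and applying AM–GM. The inequality $x\le1$, which is already needed to keep $\theta$ in the ellipsoid, also bounds the term being averaged into the trace.

The individual ingredients have precedents.

- Burrell and Todd (1985) describe the ellipsoids by combining quadratic inequalities.
- Comparing a trace with a determinant is familiar from space dilation methods (Shor, 1985). Rodomanov and Nesterov (2021, Section 3) use it for a family of ellipsoid-type methods. They estimate a growing radius and a growing sum of weights separately, and combine the two through a "sliding gap".
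- Dadush et al. (2026, Section 6.3) prove the volume lemma with quadratic forms. They then show that an ellipsoid of small volume is thin along one of the past cuts.
- Cohen et al. (2020) bound the smallest eigenvalue of $Q$ from below when cuts are made only in wide directions, and use this in a volume argument.

The analyses of Rodomanov and Nesterov and of Dadush et al. are the closest to ours. They give bounds of the same type as Lemma 3.1, as part of the construction of accuracy or dual certificates. We therefore claim no novelty for the rate in the lemma. Our contribution is its reduction to the closed induction (6), which needs no separate radius, no sum over past cuts and no search for a thin direction.

#### 3.2.2 Other learners

Learning from optimal demonstrations is also studied as online inverse linear optimization. Under Euclidean normalization, there are efficient learners with regret logarithmic in the horizon (Sakaue, 2026), with regret $\mathcal O(D)$ (Cai et al., 2026), and with regret $\mathcal O(\sqrt D)$ (Gupta et al., 2026). These use different update rules, so their guarantees do not apply to Algorithm 1.

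## 4 Discussion

We proved the COIRL mistake bound from the update formula alone. The MDP enters only through three facts about a correction: it is bounded, the true mapping favors it by more than $\epsilon$, and the current estimate does not favor it. In particular, the dynamics may depend on the context in any way.

For trajectories, the only additional tool is Azuma's inequality. That proof, like the original one, relies on keeping the center inside $[-1,1]^D$. We leave open whether the guarantee holds when step 1 of Algorithm 2 is removed.

## Appendix A. Proofs for Section 3.1

### A.1 Proof of Theorem 3.2

**Lemma A.1** (Azuma, 1967)**.** *If $Y_1,\dots,Y_n$ are martingale differences with $|Y_i|\le b$, then for every $t>0$,*
$$\Pr\Big[\sum_{i=1}^n Y_i\le-t\Big]\le\exp\Big(-\frac{t^2}{2nb^2}\Big).$$

**Proof of Theorem 3.2.** Take $\theta=W^*/2$, $\rho=\epsilon/(8B)$ and $r=\theta-w$. A cut in step 1 has $\|g\|_2=1$ and $g\cdot r>\frac12$, so it satisfies (4). A batch average $g$ has $\|g\|_2\le B$ by (1), so it satisfies (4) whenever $g\cdot r\ge\epsilon/8$. Call a batch *bad* if it is completed and $g\cdot r<\epsilon/8$.

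Fix a batch. During it, $r$ is constant and $\|r\|_\infty\le\frac32$. Consider its $i$-th mistake, made in round $t$ at state $s$. Let $\hat z_i-z_i$ be the stored vector, and let $z_i^*=c_t\odot\mu^*_{c_t}(s)$ be formed from the exact feature expectations of that round's expert. Then $w\cdot(z_i^*-z_i)\le0$ by the choice of $\pi_t$, while
$$W^*_t\cdot(z_i^*-z_i)\ge V^*(s)-q^*(s,\pi_t(s))>\epsilon.$$
By (1), replacing $W_t^*$ with $W^*$ changes the left side by at most $\epsilon/8$. Hence $r\cdot(z_i^*-z_i)>7\epsilon/16$.

Let $\mathbb E_i$ denote expectation given everything that precedes the sampling of this demonstration. Truncation gives
$$\|\mathbb E_i\hat z_i-z_i^*\|_1\le\gamma^HB\le e^{-(1-\gamma)H}B\le\epsilon/8,$$
and therefore
$$r\cdot(\mathbb E_i\hat z_i-z_i)>\frac{7\epsilon}{16}-\frac32\cdot\frac\epsilon8=\frac\epsilon4.$$

Set $Y_i=r\cdot(\hat z_i-\mathbb E_i\hat z_i)$, with $Y_i=0$ if this mistake never occurs. These are martingale differences, and $|Y_i|\le2B$ by (1). A bad batch has $\sum_iY_i\le-n\epsilon/8$. By Lemma A.1, this has probability at most
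$$\exp\Big(-\frac{n\epsilon^2}{512B^2}\Big)\le\frac{\delta}{2N}.$$

With probability at least $1-\delta$, then, none of the first $\lfloor N\rfloor$ batches is bad. On this event, every cut up to the end of batch $\lfloor N\rfloor$ satisfies (4). By Lemma 3.1, the number of these cuts is at most
$$D(D+1)\log\frac{128(D+1)B^2}{\epsilon^2}=N-D(D+1)\log\frac{2D}{D+1}\le N-6\log\frac43<\lfloor N\rfloor.$$
So the loop in step 1 always ends, batch $\lfloor N\rfloor$ is never completed, and there are fewer than $nN$ mistakes. $\blacksquare$

### A.2 Proof of Remark 3.2

Let $d=2$, $k=1$, $\gamma=\frac12$ and $\epsilon<\frac16$, and fix a deterministic tie-breaking rule for the agent. The initial state has feature $0$ and two actions. Action $+$ leads to an absorbing state with feature $1$, and action $-$ leads to an absorbing state with feature $0$. For $p,y\in[0,1]$, take $W_t^*=W^*=(p,p-1)^T$ and $c=(1-y,y)^T$. The two actions then have values $p-y$ and $0$.

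We construct nested intervals, starting from $I_0=[0,1]$. Throughout batch $j$, present the context whose $y$ is the midpoint of $I_{j-1}$. The agent's center is fixed during the batch, so it plays the same action $n$ times. Each time, let the expert demonstrate the other action. Let $I_j$ be the left third of $I_{j-1}$ if the agent played $+$, and the right third otherwise.

For every $p\in I_j$, the agent's action in batch $j$ is worse than the expert's by at least $|I_{j-1}|/6=3^{-j}/2$. This exceeds $\epsilon$ for all $j\le m$, where $m=\lceil\log_3\frac1{2\epsilon}\rceil-1$. Any $p\in I_m$ is therefore consistent with all the feedback in the first $m$ batches, and for this $p$ the agent makes at least $nm$ mistakes.

Now take $\delta=\epsilon\to0$. Then $nm=\Omega\big(\epsilon^{-2}\log^2(1/\epsilon)\big)$, whereas the abbreviated order in Remark 3.2 is $\mathcal O\big(\epsilon^{-2}\log(1/\epsilon)\big)$. The construction applies with or without step 1 of Algorithm 2. $\blacksquare$
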